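# Optimal Scaling of Additive Transformation Based MCMC with Dependent Signs: A Necessary and Sufficient Condition for the Diffusion Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Additive transformation based Markov chain Monte Carlo (TMCMC) proposes a move equal to a random scalar times a vector of $d$ signs. For independent signs and smooth product targets, Dey and Bhattacharya (2017) obtained a Langevin diffusion limit and the optimal acceptance rate 0.439. We determine exactly which joint distributions of the signs give this limit. It holds if and only if the covariance matrix of the signs is asymptotically the identity in normalized trace norm, and a typical move is nearly orthogonal to each of the next $d$ moves. Otherwise the limiting acceptance rate and expected squared jump distance are unchanged, but every non-constant function of a typical coordinate decorrelates strictly more slowly.

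It follows that the $2^d$ move types of additive TMCMC can be reduced to $m_d$ move types without changing the limit if and only if $m_d/d\to\infty$. Four-wise independent signs always give the diffusion, whereas three-wise independent signs can give only non-Markovian limits. The marginal target density need only be positive with finite Fisher information. The characterization also applies to random walk Metropolis with dependent increments.

## 1 Introduction

The performance of a Metropolis algorithm in high dimensions depends heavily on the size of its proposed moves, and diffusion limits are the standard tool for choosing that size. Roberts, Gelman and Gilks (1997) showed that, for product targets, a coordinate of the Gaussian random walk Metropolis (RWM) chain converges to a Langevin diffusion. Its speed is largest at acceptance rate 0.234.

The TMCMC methodology of Dutta and Bhattacharya (2014) drives all coordinates by one scalar random variable. In the additive version, this scalar is added to or subtracted from each coordinate according to a sign vector, called the move type. Dey and Bhattacharya (2017), henceforth DB, proved in their Theorem 3.1 that additive TMCMC also has a Langevin limit, with optimal acceptance rate 0.439. They assume a half-normal scalar, four derivatives of the marginal density with moment conditions, and a Lipschitz score. They also assume independent signs, and their proof rests on a central limit theorem over these signs. The algorithm they analyse thus has $2^d$ move types.

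Later work has mostly relaxed the assumptions on the target or on the step length.

- For Gaussian RWM, Durmus et al. (2017) replace smoothness by differentiability in $L^p$ mean, $p>4$, with a sixth moment of the score. They also treat some densities on intervals.
- Zanella, Bédard and Kendall (2017) use Dirichlet forms. They obtain weak convergence for Gaussian RWM under finite Fisher information and a Lipschitz score.
- Yang, Roberts and Rosenthal (2020) treat dependent targets. Negrea (2019) allows Gaussian increments that are correlated within blocks of fixed size.
- Dey and Bhattacharya (2019) study other step distributions for additive TMCMC, still with independent signs.
- Sherlock and Roberts (2009), Neal and Roberts (2011) and Grazzi, Livingstone and Riou-Durand (2026) study other proposals through the expected squared jump distance (ESJD).

To our knowledge, no earlier result allows general dependence among the coordinates of the move, or gives a condition on it that is necessary for the limit.

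We give a condition that is both necessary and sufficient, and that involves neither the target nor the step distribution. Our theorem contains Theorem 3.1 of DB, with their smoothness and moment assumptions reduced to finite Fisher information. It shows that independent signs are asymptotically optimal, and identifies all the sign distributions that are equally good. It also yields the sharp threshold for the number of move types. Neither the acceptance rate nor the ESJD can detect these distinctions.

Section 2 describes the algorithm and the condition. Section 3 states the main theorem, Section 4 treats the number of move types, and Section 5 compares with RWM. Section 6 concludes. The proofs are in the supplementary sections, which carry the prefix "S-".

## 2 A brief overview of additive TMCMC with dependent signs

### 2.1 The algorithm

Let $\pi$ be a positive density on $\mathbb R^d$ and fix $\ell>0$. From the state $x$, draw a scalar $\epsilon^*$ and an independent vector $b\in\mathbb R^d$. Put $Z=\ell\epsilon^*b/\sqrt d$, and move to $x+Z$ with probability
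$$\alpha(x,Z)=\min\{1,\pi(x+Z)/\pi(x)\}.$$
Write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. We assume:

**(A1)** $\epsilon^*$ is positive, has a finite second moment, and has a law that does not depend on $d$.

**(A2)** $b$ and $-b$ have the same law, and $Eb_i^2=1$ for every $i$. As $d\to\infty$, $|b|^2/d\to1$ and $|b|_\infty/\sqrt d\to0$ in probability.

Every symmetric distribution on $\{-1,1\}^d$ satisfies (A2), and this is the case of additive TMCMC. Allowing real entries brings in RWM and partial updating as well. By symmetry of $b$, the chain is reversible with respect to $\pi$.

### 2.2 Two conditions on the move types

Let $C=E[bb^T]$, and let $\hat b=b/|b|$, with $\hat b=0$ if $b=0$. Let $b^0,b^1,\dots,b^d$ be independent copies of $b$. For a symmetric matrix $M$, let $\operatorname{tr}|M|$ be the sum of the absolute values of its eigenvalues. The conditions are:

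**(C1)** $\;d^{-1}\operatorname{tr}|C-I_d|\to0$.

**(C2)** $\;\max_{1\le k\le d}|\hat b^0\cdot\hat b^k|\to0$ in probability.

Condition (C1) says that the moves are spread evenly over most directions. One unit of diffusion time consists of $d$ iterations, so (C2) says that a typical direction is not reused, even partly, within that time.

## 3 Optimal scaling for product targets with i.i.d. components

Let $\pi(x)=\prod_{i=1}^df(x_i)$, and assume:

**(A3)** $f$ is positive and locally absolutely continuous, and $\mathbb I=E_f(f'/f)^2<\infty$.

Start the chain $(X_n)$ from $\pi$. The law of $b$ may treat the coordinates differently, so we follow a typical one. Let $J$ be uniform on $\{1,\dots,d\}$ and independent of the chain, and put
$$U^d_t=X_{\lfloor dt\rfloor,J}.$$
If the law of $b$ is exchangeable, or just invariant under cyclic shifts, all coordinate processes have the same law. One may then take $J=1$, as DB do.

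With $\Phi$ and $\phi$ the standard normal distribution function and density, set
$$p(r)=2\Phi\big(-|r|\sqrt{\mathbb I}/2\big),\qquad g(\ell)=E\big[(\ell\epsilon^*)^2p(\ell\epsilon^*)\big].$$
Let $U$ be the stationary solution of
$$dU_t=g(\ell)^{1/2}dB_t+\tfrac12g(\ell)(\log f)'(U_t)\,dt,\qquad U_0\sim f.\tag{1}$$

For $\psi\in L^2(f)$ and $\lambda>0$, we measure decorrelation by the discounted integrated autocovariance
$$\tau_d(\psi,\lambda)=\int_0^\infty e^{-\lambda t}\operatorname{Cov}\big(\psi(U^d_0),\psi(U^d_t)\big)\,dt.$$
Let $\tau(\psi,\lambda)$ be the same quantity for $U$. For processes, $\Rightarrow$ denotes weak convergence in the Skorohod topology.

With dependent signs there is no central limit theorem over $b$. We instead apply limit theorems to the state, for each fixed move. Under (C1), the drift of the chain is then the Langevin drift plus a term that is nonlinear in the other coordinates. This term vanishes exactly under (C2). For necessity we must also show that it cannot be averaged out over time, which we do by a variational argument with explicit test functions.

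**Theorem 3.1.** *Assume (A1)–(A3). The processes $U^d$ are tight, with continuous limit points. The acceptance rate tends to $Ep(\ell\epsilon^*)$, the ESJD $E|X_1-X_0|^2$ tends to $g(\ell)$, and*
$$\liminf_{d\to\infty}\tau_d(\psi,\lambda)\ge\tau(\psi,\lambda)\qquad\text{for all }\psi\in L^2(f),\ \lambda>0.\tag{2}$$
*Moreover, the following are equivalent.*

*(a) $U^d\Rightarrow U$.*

*(b) $\tau_d(\psi,\lambda)\to\tau(\psi,\lambda)$ for all $\psi\in L^2(f)$ and all $\lambda>0$.*

*(c) $\tau_d(\psi,\lambda)\to\tau(\psi,\lambda)$ for one non-constant $\psi\in L^2(f)$ and one $\lambda>0$.*

*(d) Conditions (C1) and (C2) hold.*

*When (C1) holds, these are also equivalent to:*

*(e) $U^d$ converges weakly to some Markov process.*

The proof is in Sections S-1 to S-4. It applies without change along any subsequence of dimensions. Hence, if (d) fails along every subsequence, then (2) is strict for every non-constant $\psi$ and every $\lambda$.

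For half-normal $\epsilon^*$,
$$g(\ell)=4\ell^2\int_0^\infty u^2\,\Phi\big(-u\ell\sqrt{\mathbb I}/2\big)\phi(u)\,du.$$
This is the speed found by DB, so their numerical maximization applies.

**Corollary 3.1.** *Assume (A2), (A3), (C1) and (C2), and let $\epsilon^*$ be half-normal. To three decimal places, the limiting diffusion is fastest at $\ell_{opt}=2.426/\sqrt{\mathbb I}$, where the acceptance rate is $0.439$.*

The next criterion, proved in Section S-5, is often the easiest to check.

**Corollary 3.2.** *Assume (A1)–(A3), and let $Q=b^0\cdot b^1/d$. If $dEQ^2\to1$ and $dEQ^4\to0$, then $U^d\Rightarrow U$.*

If the signs are four-wise independent, then $dEQ^2=1$ and $dEQ^4\le3/d$. This includes the independent signs of DB.

### 3.1 TMCMC within Gibbs

Suppose the $b_i$ are i.i.d. and symmetric, with $Eb_1^2=1$ and $Eb_1^4=o(d)$. Then (A2) holds by Chebyshev's and Markov's inequalities. Also
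$$dEQ^2=1,\qquad dEQ^4\le 3/d+(Eb_1^4/d)^2,$$
so Corollary 3.2 applies.

For TMCMC within Gibbs, let $b_i=\pm c_d^{-1/2}$ with probability $c_d/2$ each, and $b_i=0$ otherwise. The limit (1) and the 0.439 rule then hold whenever the expected number $dc_d$ of updated coordinates tends to infinity. The proportion $c_d$ may tend to zero.

## 4 The number of move types

Given $k$ fixed vectors $w^1,\dots,w^k\in\{-1,1\}^d$, define the *cyclic design* as follows. Choose one of the vectors uniformly, apply a uniform cyclic shift, and multiply by one fair sign. There are at most $2kd$ move types.

**Theorem 4.1.** *Assume (A1) and (A3).*

*(i) Suppose $m_d/d\to\infty$, however slowly. Then there are cyclic designs with at most $m_d$ move types, for large $d$, for which the sped up first coordinate converges weakly to (1).*

*(ii) Suppose $b$ has a symmetric law on at most $m_d$ points of $\{-1,1\}^d$, with $m_d=O(d)$. Then (2) is strict for every non-constant $\psi$ and every $\lambda$. If (C1) also holds, in particular if the signs are pairwise independent, then no weak limit point of $U^d$ is a Markov process.*

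The proof is in Section S-5. By (i), the $d$ random bits used for the signs in each iteration can be replaced by $\log_2d+o(\log d)$ bits. The arithmetic cost of an iteration remains of order $d$.

### 4.1 An example with three-wise independent signs

Let $d$ be a power of two, and let $b$ be a uniform row of the Sylvester–Hadamard matrix $H$, multiplied by a fair sign. These signs are three-wise independent, and there are $2d$ move types. By Theorem 4.1(ii), every limit point is non-Markovian, for every $f$ satisfying (A3).

For $f=\phi$ the mechanism can be seen directly. In the coordinates $Hx/\sqrt d$, the algorithm picks one coordinate at random and applies a one-dimensional Metropolis kernel $P_1$ to it. Let $\nu$ be the spectral measure of the function $y\mapsto y$ for the operator $1-P_1$. Its mean is $g(\ell)/2$. Since rotations preserve inner products,
$$E[U_0^dU_t^d]=\int(1-\xi/d)^{\lfloor dt\rfloor}\,\nu(d\xi)\longrightarrow\int e^{-t\xi}\,\nu(d\xi).$$
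This mixture of exponentials has the same initial slope as the Langevin autocovariance $e^{-g(\ell)t/2}$, and lies above it by Jensen's inequality.

## 5 Comparison with RWM

Gaussian RWM is the case $\epsilon^*\equiv1$ and $b\sim N(0,I_d)$. It is covered by the calculation in Section 3.1, and its speed is $2\ell^2\Phi(-\ell\sqrt{\mathbb I}/2)$. With $\epsilon^*\equiv1$, Theorem 3.1 therefore identifies all increment distributions satisfying (A2) that have the limit of Roberts, Gelman and Gilks (1997).

For any step distribution, $g(\ell)\le\max_rr^2p(r)$, which is the optimal RWM speed. Also, $\tau$ is non-increasing in the speed. By (2), no proposal satisfying (A1) and (A2) has asymptotically smaller $\tau_d$ than optimally scaled Gaussian RWM. Cyclic designs with a nearly constant step come arbitrarily close to this bound.

## 6 Conclusion

The diffusion limit of additive TMCMC depends on the signs only through (C1) and (C2). Slightly more than order $d$ move types suffice, and order $d$ never do.

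Our results concern stationary chains on i.i.d. product targets. We have not identified the limit when the conditions fail. In particular, when (C1) fails we prove that the chain is strictly slower, but we do not exclude a diffusion limit with a smaller speed.

# Supplementary Material

Several of the tools below are classical.

- The likelihood expansion is Le Cam's. Durmus et al. (2017) used it for optimal scaling.
- Dirichlet forms were brought to optimal scaling by Zanella, Bédard and Kendall (2017). Our use of resolvents is in the spirit of Kipnis and Varadhan (1986).
- Tightness uses the forward–backward martingale decomposition of Lyons and Zheng (1988).
- The Hermite limits of symmetric polynomials go back to Rubin and Vitale (1980).
- Lemma S.1 is a case of a result of Wielens (1985).

We prove the versions that we need.

## S-1 Notation and preliminary results

Write $g=g(\ell)$, $s=f'/f$ and $\sigma=s/\sqrt{\mathbb I}$. Call $w\in L^2(f)$ *standardized* if $E_fw=0$ and $E_fw^2=1$. Since $f$ and $f'$ are integrable, $f$ is bounded and vanishes at infinity, and $\sigma$ is standardized.

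Let $\theta=b/\sqrt d$, and let $R$ be $\ell\epsilon^*$ times an independent fair sign. By symmetry we may take $Z=R\theta$. Since $E|\theta|^2=1$ and $|\theta|^2\to1$ in probability, both $|\theta|^2$ and $|Z|^2$ are uniformly integrable. Also $|Z|_\infty\to0$ in probability.

Let $X=(X_1,\dots,X_d)\sim\pi$ be independent of $(R,\theta)$. Subscripts on $X$ denote coordinates, except in Section S-1.3. We write $\alpha=\alpha(X,Z)$, and $E_*$ for expectation over $(R,\theta)$ with $X$ fixed. The letter $K$ denotes constants that do not depend on $d$.

For $h:\mathbb R\to\mathbb R$, put
$$[h](x)=(h(x_1),\dots,h(x_d)).$$
The coordinatewise product of vectors is written $\circ$.

### S-1.1 The limiting diffusion

Equation (1) has a constant diffusion coefficient and a locally integrable drift. Its scale density $1/f$ has infinite integral at both ends of the line. It therefore has a non-explosive weak solution, unique in law (Karatzas and Shreve, 1991, Chapter 5, Theorem 5.15 and Proposition 5.22). Its normalized speed measure $f$ is invariant.

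Let $T_t$ be its semigroup on $L^2(f)$, with generator $L$. By Itô's formula, for $h,k\in C_c^\infty$,
$$Lh=\tfrac g2(h''+sh'),\qquad -E_f[kLh]=\tfrac g2E_f[k'h'].$$

**Lemma S.1.** *For $\lambda>0$, $(\lambda-L)C_c^\infty$ is dense in $L^2(f)$. Hence $C_c^\infty$ is a core for $L$, and $L$ is self-adjoint.*

*Proof.* Let $w$ be orthogonal to this range, and put $y=wf$. Then $y$ and $sy$ are integrable, and $(y'-sy)'=(2\lambda/g)y$ in distributions. So $y$, $w$ and $fw'=y'-sy$ are locally absolutely continuous, and $(fw')'=(2\lambda/g)fw$.

Multiply by $\zeta^2w$, with $\zeta\in C_c^\infty$, and integrate by parts:
$$(2\lambda/g)E_f[\zeta^2w^2]=-E_f[\zeta^2w'^2+2\zeta\zeta'ww']\le E_f[\zeta'^2w^2].$$
Letting $\zeta\uparrow1$ with $\sup|\zeta'|\to0$ gives $w=0$. ∎

### S-1.2 The acceptance probability

**Lemma S.2.** *Let $z=z^d\in\mathbb R^d$ be deterministic, with $|z|$ bounded and $|z|_\infty\to0$.*

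*(i) For $w\in L^2(f)$, both $\max_j|z_jw(X_j)|$ and $\sum_jz_j^2w(X_j)^2-|z|^2E_fw^2$ tend to zero in probability. If $w$ is standardized and $|z|=1$, then $z\cdot[w](X)$ converges in law to $N(0,1)$.*

*(ii) $\log\{\pi(X+z)/\pi(X)\}=z\cdot[s](X)-\frac12\mathbb I|z|^2+o_P(1)$.*

*Proof.* (i) For $\eta>0$ we have the Lindeberg bound
$$\sum_jE\big[z_j^2w(X_j)^2;\,|z_jw(X_j)|>\eta\big]\le|z|^2E_f\big[w^2;\,|w|>\eta/|z|_\infty\big]\to0.$$
This gives the first and third claims. The second follows from Chebyshev's inequality for bounded $w$, and by truncation in general.

(ii) Put $D_j=2\{\sqrt{f(X_j+z_j)/f(X_j)}-1\}$. The function $\sqrt f$ has derivative $\frac12s\sqrt f\in L^2(\mathbb R)$, so its translates are differentiable in $L^2(\mathbb R)$. Hence
$$\sum_jE\big(D_j-z_js(X_j)\big)^2\to0.$$
By (i), $\max_j|D_j|=o_P(1)$ and $\sum_jD_j^2=\mathbb I|z|^2+o_P(1)$.

The identity $E(1+D_j/2)^2=1$ gives $ED_j=-ED_j^2/4$. Taking the mean and variance of $\sum_j(D_j-z_js(X_j))$, we get
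$$\sum_jD_j=z\cdot[s](X)-\tfrac14\mathbb I|z|^2+o_P(1).$$
The log ratio equals $2\sum_j\log(1+D_j/2)=\sum_jD_j-\frac14\sum_jD_j^2+o_P(1)$, which proves (ii). ∎

Define
$$A(r,y)=\min\{1,\exp(r\sqrt{\mathbb I}\,y-r^2\mathbb I/2)\}.$$
The function $A(r,y)\phi(y)=\min\{\phi(y),\phi(y-r\sqrt{\mathbb I})\}$ is symmetric about $y=r\sqrt{\mathbb I}/2$. So, for $Y\sim N(0,1)$,
$$EA(r,Y)=p(r),\qquad E[YA(r,Y)]=\tfrac12r\sqrt{\mathbb I}\,p(r).\tag{S1}$$

Lemma S.2 holds along every sequence $z^d$ of the stated kind. Together with (A2), it therefore gives $E[\alpha\mid R,\theta]-p(R)\to0$ in probability. Uniform integrability now yields the limits of the acceptance rate and of the ESJD in Theorem 3.1.

It also yields the following rule. Suppose $\Xi(x,z)$ and $m(z)$ satisfy, for all $z$,
$$|m(z)|\le K|z|^2,\qquad E|\Xi(X,z)-m(z)|\le K\min\{1,|z|_\infty\}(1+|z|^2).\tag{S2}$$
Then $E|\Xi(X,Z)-m(Z)|\to0$, and so
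$$E[\alpha\,\Xi(X,Z)]=E[p(R)m(Z)]+o(1).\tag{S3}$$

### S-1.3 Tightness

Here $X_n$ denotes the chain. Let $\mu(x)=E[X_{1,J}-X_{0,J}\mid X_0=x,J]$, so that $|\mu|\le(ER^2/d)^{1/2}$. The process
$$M_n=X_{n,J}-X_{0,J}-\sum_{k<n}\mu(X_k)$$
is a martingale whose increments have conditional variance at most $ER^2/d$. Hence the increment of $M_{\lfloor dt\rfloor}$ over an interval of length $\delta$ after a bounded stopping time has second moment at most $(\delta+1/d)ER^2$. By Doob's inequality and Aldous's criterion, these processes are tight.

Their limit points are continuous, because for $\eta>0$,
$$dP(|Z_J|>\eta)\le\eta^{-2}E\big[|Z|^2;\,|Z|_\infty>\eta\big]\to0.$$

Fix $T$ and put $N=\lceil dT\rceil$. Let $\widehat M$ be the same martingale built from the reversed chain $(X_{N-n})_{n\le N}$. By reversibility it has the law of $M$. For $0\le j<n\le N$,
$$2(X_{n,J}-X_{j,J})=(M_n-M_j)-(\widehat M_{N-j}-\widehat M_{N-n})+\mu(X_j)-\mu(X_n).$$
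This bounds the modulus of continuity of $U^d$ by those of the two martingales, up to $o(1)$. Since $U_0^d\sim f$, the processes $U^d$ are tight with continuous limit points.

## S-2 A variational identity

We treat all coordinates at once. For square integrable $V,W:\mathbb R^d\to\mathbb R^d$, put
$$\langle V,W\rangle=d^{-1}E[V(X)\cdot W(X)],\qquad\|V\|^2=\langle V,V\rangle.$$
The map $h\mapsto[h]$ is an isometry from $L^2(f)$ into this space.

Let the transition operator $P$ act on each component, and write $\Delta V=V(X+Z)-V(X)$. By reversibility,
$$\mathcal E(V,W):=d\langle V,(1-P)W\rangle=\tfrac12E[\alpha\,\Delta V\cdot\Delta W].$$
Fix $\lambda>0$, and let $\langle V,W\rangle_\lambda=\lambda\langle V,W\rangle+\mathcal E(V,W)$, with norm $\|\cdot\|_\lambda$. Define
$$G_d=(\lambda+d(1-P))^{-1},\qquad G=(\lambda-L)^{-1},\qquad e_d(\psi)=\langle[\psi],G_d[\psi]\rangle-E_f[\psi G\psi].$$
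The quadratic forms $e_d$ are bounded on $L^2(f)$ uniformly in $d$. They are therefore equicontinuous on bounded sets.

With $\lambda_d=d(e^{\lambda/d}-1)$, summing a geometric series gives, in operator norm,
$$\int_0^\infty e^{-\lambda t}P^{\lfloor dt\rfloor}dt=\frac{\lambda_d}{\lambda}\big(\lambda_d+d(1-P)\big)^{-1}=G_d+O(1/d).\tag{S4}$$
Consequently,
$$\tau_d(\psi,\lambda)-\tau(\psi,\lambda)=e_d(\psi)+o(1).\tag{S5}$$

For $h\in C_c^\infty$, define the defect
$$\mathcal D_d(h,W)=\mathcal E([h],W)+\langle[Lh],W\rangle.$$

**Lemma S.3.** *Let $h\in C_c^\infty$ and $\psi=(\lambda-L)h$. Then*
$$\sup_{\|W\|_\lambda\le1}\mathcal D_d(h,W)^2=\big\|[h]-G_d[\psi]\big\|_\lambda^2=e_d(\psi)+o(1).$$

*Proof.* Since $\langle G_d[\psi],W\rangle_\lambda=\langle[\psi],W\rangle$, we have $\mathcal D_d(h,W)=\langle[h]-G_d[\psi],W\rangle_\lambda$. This gives the first equality.

Given $Z=z$, the variable $|\Delta[h]|^2$ is at most $K|z|^2$. Its mean is $|z|^2E_fh'^2+O(|z|_\infty|z|^2)$, and its variance is at most $K|z|_\infty^2|z|^2$. So (S3) gives $\mathcal E([h],[h])\to\frac g2E_fh'^2$.

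Thus $\|[h]\|_\lambda^2\to E_f[\psi h]$. Now use $h=G\psi$ and
$$\big\|[h]-G_d[\psi]\big\|_\lambda^2=\|[h]\|_\lambda^2-2E_f[\psi h]+\langle[\psi],G_d[\psi]\rangle.\qquad∎$$

By Lemmas S.1 and S.3 and equicontinuity, $\liminf_de_d(\psi)\ge0$ for all $\psi\in L^2(f)$. With (S5), this proves (2).

## S-3 Expected drift and diffusion coefficient under (C1)

Throughout this section we assume (C1), but not (C2).

### S-3.1 Trimming the direction

Let $\Pi$ project onto the eigenspaces of $C$ with eigenvalues at most 2. An eigenvalue $c>2$ satisfies $c\le2(c-1)$, so
$$E|\theta-\Pi\theta|^2\le2d^{-1}\operatorname{tr}|C-I_d|\to0.$$
We can therefore choose $\delta_d\to0$ such that the event
$$\Omega=\Big\{|\Pi\theta|^2\ge\tfrac23,\quad\big|\theta-\Pi\theta/|\Pi\theta|\big|\le\delta_d,\quad|\theta|_\infty\le\delta_d\Big\}$$
has probability tending to one.

Put $v=\Pi\theta/|\Pi\theta|$ on $\Omega$, and $v=0$ otherwise. Let $\widetilde C=dE[vv^T]$. Then
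$$|v|_\infty\le2\delta_d,\qquad E|v-\theta|^2\to0,\qquad\widetilde C\le3I_d,\qquad d^{-1}\operatorname{tr}(\widetilde C-I_d)^2\to0.\tag{S6}$$
The second claim uses uniform integrability, and the third follows from $\widetilde C\le\frac32\Pi C\Pi$. For the fourth, combine (C1) with
$$d^{-1}\operatorname{tr}|\widetilde C-C|\le E\big[|v-\theta|(|v|+|\theta|)\big]\to0,\qquad\|\widetilde C-I_d\|_{op}\le2.$$

For a real function $\zeta$ of $(x,\theta)$, we have, for each $x$,
$$|dE_*[v\zeta]|^2\le3dE_*[1_\Omega\zeta^2],\qquad|dE_*[(v\circ v)\zeta]|^2\le3dE_*[1_\Omega\zeta^2].\tag{S7}$$
For the first, test against a unit vector $e$, and use Cauchy–Schwarz with $E(e\cdot v)^2\le3/d$. For the second, sum the inequalities $(E_*[v_i^2\zeta])^2\le(3/d)E_*[v_i^2\zeta^2]$.

Primes on $b$, $v$ and $\Omega$ denote an independent copy. For even $n\ge2$, put
$$q_n=dE(v\cdot v')^n,\qquad\text{so that }0\le q_n\le q_2\le3.$$

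**Lemma S.4.** *For each even $n\ge4$, condition (C2) holds if and only if $q_n\to0$.*

*Proof.* For $\eta>0$,
$$\eta^n\,dP(|v\cdot v'|>\eta)\le q_n\le3\eta^2+dP(|v\cdot v'|>\eta).$$
So $q_n\to0$ is equivalent to
$$dP(|v\cdot v'|>\eta)\to0\quad\text{for every }\eta>0.\tag{S8}$$

Let $\gamma_\eta=P(|\hat b\cdot\hat b'|>\eta\mid b)$. The maximum in (C2) is at most $\eta$ with probability $E(1-\gamma_\eta)^d$. Hence (C2) says that $d\gamma_\eta\to0$ in probability, for every $\eta$. Note also that $|\hat b-v|\le2\delta_d$ on $\Omega$.

Assume (C2). The variable $dP(|v\cdot v'|>\eta\mid b)$ is at most $d\gamma_{\eta/2}$ for large $d$. By Chebyshev's inequality it is also at most $3/\eta^2$. Bounded convergence gives (S8).

Conversely, assume (S8). Splitting according to whether $\Omega'$ occurs gives, for large $d$,
$$dE[1_\Omega\gamma_\eta]\le dP(|v\cdot v'|>\eta/2)+dP\big(\Omega'^c,\ |v\cdot\hat b'|>\eta/2\big).$$
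Conditioning on $b'$ bounds the last term by $12\eta^{-2}P(\Omega^c)$. So the right side tends to zero, and (C2) follows. ∎

### S-3.2 Hermite expansions

Let $\mathsf H_n$ be the orthonormal Hermite polynomials. For a function $\omega$, write $\omega_n=E[\omega(Y)\mathsf H_n(Y)]$ with $Y\sim N(0,1)$. For standardized $w$, put $\Psi_0^w=1$ and
$$\Psi_n^w=\frac1{\sqrt{n!}}\sum_{j_1,\dots,j_n\ \mathrm{distinct}}\ \prod_{k=1}^nv_{j_k}w(X_{j_k}).$$

**Lemma S.5.** *If $\omega$ is continuous with at most linear growth, then for every $m$,*
$$\lim_{d\to\infty}E\Big[1_\Omega\Big(\omega(v\cdot[w])-\sum_{n\le m}\omega_n\Psi_n^w\Big)^2\Big]=\sum_{n>m}\omega_n^2.$$

*Proof.* It suffices to prove this for every deterministic sequence of unit vectors $v$ with $|v|_\infty\to0$.

Let $\Sigma_k=\sum_j(v_jw(X_j))^k$. By Lemma S.2(i), $\Sigma_1$ converges in law to $Y$. Also $\Sigma_2\to1$, and $\Sigma_k\to0$ for $k\ge3$, in probability. Compare the formal power series
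$$\sum_n\frac{t^n\Psi_n^w}{\sqrt{n!}}=\exp\Big(\sum_{k\ge1}\frac{(-1)^{k-1}t^k\Sigma_k}{k}\Big),\qquad\sum_n\frac{t^n\mathsf H_n(y)}{\sqrt{n!}}=e^{ty-t^2/2}.$$
They show that $(\Psi_n^w)_{n\le m}$ converges in law to $(\mathsf H_n(Y))_{n\le m}$, jointly with $\Sigma_1=\Psi_1^w$.

By orthogonality, $E(\Psi_n^w)^2\le1=E\mathsf H_n(Y)^2$. Fatou's lemma then forces convergence of the second moments, so the squares are uniformly integrable. The claim follows. ∎

Define
$$\beta(y)=E[R^2A(R,y)],\qquad\kappa(y)=E[RA(R,y)],\qquad\chi(y)=\kappa(y)-\tfrac12g\sqrt{\mathbb I}\,y.$$
The function $\beta$ is bounded, continuous and even. The function $\kappa$ is bounded, Lipschitz and odd. By (S1), $\beta_0=g$ and $\chi_1=0$.

Thus $\chi$ is Lipschitz, and $\chi_n$ can be non-zero only for odd $n\ge3$. Since $\kappa$ is bounded and $g>0$, $\chi$ is not identically zero. Hence
$$\chi_n\ne0\quad\text{for some odd }n\ge3.\tag{S9}$$

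For standardized $w$, put
$$N^w(x)=dE_*\big[v\,\chi(v\cdot[w](x))\big].$$
By (S7), $\|N^w\|\le K$.

**Lemma S.6.** *Let $w$ and $\tilde w$ be standardized, let $k$ be bounded and measurable, and let $\psi\in L^2(f)$. Then:*

*(i) $\langle[k]\circ N^w,N^{\tilde w}\rangle=(E_fk)\sum_{n\ge3,\ \mathrm{odd}}\chi_n^2\,(E_f[w\tilde w])^n\,q_{n+1}+o(1)$.*

*(ii) $\langle[k]\circ N^w,[\psi]\rangle\to0$.*

*(iii) $\big\|dE_*[(v\circ v)\beta(v\cdot[\sigma])]-g\mathbf 1\big\|\to0$, where $\mathbf 1=(1,\dots,1)$.*

*Proof.* By (S7) and Lemma S.5, we may replace $N^w$ by $\sum_{n\le m}\chi_n\,dE_*[v\Psi_n^w]$. The squared norm of the error has upper limit at most $3\sum_{n>m}\chi_n^2$. The tail of the series in (i) has the same bound. So it suffices to treat fixed odd degrees $n\ge3$, and then let $m\to\infty$.

Let $\Gamma_{j_0\dots j_n}=E[v_{j_0}\cdots v_{j_n}]$. Then $d\sum\Gamma_{j_0\dots j_n}^2=q_{n+1}$. The entries in which two prescribed indices coincide contribute
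$$dE\Big[(v\cdot v')^{n-1}\sum_jv_j^2v_j'^2\Big]\le4\delta_d^2q_2\to0.\tag{S10}$$
It follows that $dE_*[v\Psi_n^w]$ differs by $o(1)$ in norm from the vector $N_n^w$ with components
$$(N_n^w)_i=\frac d{\sqrt{n!}}\sum_{\substack{j_1,\dots,j_n\ \mathrm{distinct}\\ \text{and different from }i}}\Gamma_{ij_1\dots j_n}\,w(X_{j_1})\cdots w(X_{j_n}).$$
The $i$th component is centred and independent of $X_i$. This gives (ii).

By independence, terms of different degrees are orthogonal. For equal degrees,
$$\langle[k]\circ N_n^w,N_n^{\tilde w}\rangle=(E_fk)(E_f[w\tilde w])^n\;d\sum_{j_0,\dots,j_n\ \mathrm{distinct}}\Gamma_{j_0\dots j_n}^2.$$
By (S10), $d$ times the last sum is $q_{n+1}+o(1)$. This gives (i).

For (iii), truncate $\beta$ in the same way, using the second bound in (S7). The term of degree zero is $g$ times the diagonal of $\widetilde C$. By (S6), it differs from $g\mathbf 1$ by $o(1)$ in norm. The odd terms vanish. For even $n\ge2$,
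$$\big\|dE_*[(v\circ v)\Psi_n^\sigma]\big\|^2\le dE\Big[(v\cdot v')^n\sum_jv_j^2v_j'^2\Big]\le4\delta_d^2q_2\to0.\qquad∎$$

### S-3.3 The correction to the Langevin drift

**Lemma S.7.** *For $h\in C_c^\infty$,*
$$\sup_{\|W\|_\lambda\le1}\big|\mathcal D_d(h,W)+\langle[h']\circ N^\sigma,W\rangle\big|\to0.$$

*Proof.* Define the vector $F$ by $F_i=Rv_i\,h'(X_i+Z_i/2)$. Taylor's theorem gives
$$|\Delta[h]-F|\le K|Z|\min\{1,|Z|_\infty\}+K|R|\,|\theta-v|,$$
so $E|\Delta[h]-F|^2\to0$.

The map $(X,R,\theta)\mapsto(X+Z,-R,\theta)$ preserves the joint law weighted by $\alpha$, and it sends $F$ to $-F$. By Cauchy–Schwarz and this symmetry, uniformly over $\|W\|_\lambda\le1$,
$$\mathcal E([h],W)=\tfrac12E[\alpha F\cdot\Delta W]+o(1)=-\langle dE_*[\alpha F],W\rangle+o(1).\tag{S11}$$

Write $F_i=Rv_ih'(X_i)+\frac12R^2v_i^2h''(X_i)+r_i$. The remainder vanishes off $\Omega$, and on $\Omega$,
$$|r_i|\le KR^2|v_i|\big(|\theta_i|\min\{1,|R|\delta_d\}+|\theta_i-v_i|\big).$$
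Put $\varepsilon_d=E[R^2\min\{1,|R|\delta_d\}]$, which tends to zero. Since $R$ is independent of $\theta$ and $Ev_i^2\le3/d$, Cauchy–Schwarz gives
$$d^{-1}\sum_i(dE_*|r_i|)^2\le K\big(\varepsilon_d^2+E|\theta-v|^2\big)\to0.$$

For each fixed real $r$, Lemma S.2(ii) and the bound $|\theta-v|\le\delta_d$ on $\Omega$ give
$$E\big[1_\Omega\big(\alpha(X,r\theta)-A(r,v\cdot[\sigma])\big)^2\big]\to0.$$
Integrate over the law of $R$, using Minkowski's inequality and dominated convergence. We find that
$$1_\Omega\big(E[R\alpha\mid X,\theta]-\kappa(v\cdot[\sigma])\big)\quad\text{and}\quad1_\Omega\big(E[R^2\alpha\mid X,\theta]-\beta(v\cdot[\sigma])\big)$$
both tend to zero in $L^2$.

By (S7), with an error that is $o(1)$ in norm,
$$dE_*[\alpha F]=[h']\circ\big(\tfrac g2\widetilde C[s]+N^\sigma\big)+\tfrac12[h'']\circ dE_*[(v\circ v)\beta(v\cdot[\sigma])]+o(1).$$
By (S6), $\|(\widetilde C-I_d)[s]\|^2=\mathbb I\,d^{-1}\operatorname{tr}(\widetilde C-I_d)^2\to0$. With Lemma S.6(iii), this gives
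$$dE_*[\alpha F]=[Lh]+[h']\circ N^\sigma+o(1).$$
Substituting into (S11) proves the lemma. ∎

## S-4 Proof of Theorem 3.1

The assertions before the list of equivalences were proved in Sections S-1 and S-2.

Suppose (a) holds. The autocovariances then converge for bounded continuous $\psi$. Since all one-time marginals equal $f$, they converge for every $\psi\in L^2(f)$, and (b) follows by dominated convergence. Clearly (b) implies (c), and (a) implies (e).

### S-4.1 Sufficiency: (d) implies (a)

By Lemmas S.6(i) and S.4,
$$\|N^\sigma\|^2\le q_4\sum_n\chi_n^2+o(1)\to0.$$
Let $h\in C_c^\infty$ and $V_d=G_d[(\lambda-L)h]$. Lemmas S.7 and S.3 give $\|V_d-[h]\|\to0$. Moreover,
$$d(P-1)V_d-[Lh]=\lambda(V_d-[h]),$$
which also tends to zero in norm.

We apply the discrete semigroup approximation theorem (Ethier and Kurtz, 1986, Chapter 1, Theorem 6.5). For contractions $P$ and uniformly bounded embeddings $h\mapsto[h]$, it states that the existence of such $V_d$, for every $h$ in a core of $L$, implies
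$$\big\|P^{\lfloor dt\rfloor}[\psi]-[T_t\psi]\big\|\to0\qquad\text{for all }\psi\in L^2(f),\tag{S12}$$
uniformly for $t$ in bounded intervals.

Take bounded $\psi_0,\dots,\psi_k$ and times $t_0<\dots<t_k$. With $n_j=\lfloor dt_j\rfloor-\lfloor dt_{j-1}\rfloor$, the Markov property gives
$$E\prod_j\psi_j(U^d_{t_j})=\Big\langle[\psi_0],\,P^{n_1}\big([\psi_1]\circ P^{n_2}(\cdots P^{n_k}[\psi_k])\big)\Big\rangle.$$
Applying (S12) from the inside out proves convergence of the finite-dimensional distributions. With tightness, this gives (a).

### S-4.2 Necessity: (c) implies (d)

Let $\psi$ and $\lambda$ be as in (c), so that $e_d(\psi)\to0$. Choose $h_m\in C_c^\infty$ with $(\lambda-L)h_m\to\psi$ in $L^2(f)$. By Lemma S.3 and equicontinuity of $e_d$,
$$\lim_{m\to\infty}\limsup_{d\to\infty}|\mathcal D_d(h_m,W_d)|=0\quad\text{whenever }\sup_d\|W_d\|_\lambda<\infty.\tag{S13}$$

The functions $h_m$ converge to $G\psi$ in the graph norm of $L$. Hence $h_m'$ converges in $L^2(f)$ to the weak derivative of $G\psi$. This derivative is not zero, since otherwise $G\psi$, and therefore $\psi$, would be constant. So we can fix $a\in C_c^\infty$ with
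$$\lim_mE_f[h_m'a]\ne0.\tag{S14}$$

Let $u$ be the function $\tanh$, standardized under $f$. It is bounded, with bounded first and second derivatives, and $E_fu'>0$. Integration by parts gives
$$\rho:=E_f[\sigma u]=-E_fu'/\sqrt{\mathbb I}\in[-1,0).$$

Both of our test functions have the form $W_d=[a]\circ V$, where $\|V\|$ and the Euclidean Lipschitz constant of $V$ are bounded uniformly in $d$. These are allowed in (S13). Indeed,
$$\Delta W_d=[a](X+Z)\circ\Delta V+\Delta[a]\circ V(X).\tag{S15}$$
Since $Z$ is independent of $X$ and $EZ_i^2=ER^2/d$,
$$\mathcal E(W_d,W_d)\le KE|Z|^2+K\sum_iEZ_i^2\,EV_i(X)^2\le K.$$

**Step 1: condition (C1).** Let $M$ be the matrix $\operatorname{sign}(C-I_d)$, defined spectrally, with its diagonal replaced by zeros. Then $\|M\|_{op}\le2$. Both $M$ and $C-I_d$ have zero diagonal, so
$$\operatorname{tr}(MC)=\operatorname{tr}\big(M(C-I_d)\big)=\operatorname{tr}|C-I_d|.$$

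Take $V=M[u]$, and let $h\in C_c^\infty$. Each $V_i$ is centred and independent of $X_i$, with $EV_i^2\le4$. In particular, $\langle[Lh],W_d\rangle=0$.

Given $Z=z$, (S15) shows that $\Delta[h]\cdot\Delta W_d$ is the sum of two terms of the form $\xi\cdot M\zeta$, with
$$(\xi,\zeta)=\big(\Delta[h]\circ[a](X+z),\ \Delta[u]\big)\qquad\text{and}\qquad(\xi,\zeta)=\big(\Delta[h]\circ\Delta[a],\ [u](X)\big).$$
In both cases $(\xi_i,\zeta_i)$ depends only on $X_i$. As $M$ has zero diagonal, $E[\xi\cdot M\zeta]=E\xi\cdot ME\zeta$, and
$$\operatorname{Var}(\xi\cdot M\zeta)\le K\Big(E|\xi|^2\max_j\operatorname{Var}\zeta_j+|E\zeta|^2\max_i\operatorname{Var}\xi_i\Big).$$
To check this bound, centre both vectors. The two linear terms are controlled by $\|M\|_{op}\le2$. In the doubly centred term, distinct unordered pairs $\{i,j\}$ are orthogonal, and $\sum_jM_{ij}^2\le4$.

For the first pair, $|\xi_i|,|\zeta_i|\le K|z_i|$, and
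$$E\xi_i=z_iE_f[h'a]+O(z_i^2),\qquad E\zeta_i=z_iE_fu'+O(z_i^2).$$
For the second pair, $|\xi_i|\le Kz_i^2$ and $E\zeta=0$. In both cases the variance is at most $K|z|_\infty^2|z|^2$, and $E|\xi\cdot M\zeta|\le K|z|^2$.

Therefore $\Xi=\Delta[h]\cdot\Delta W_d$ satisfies (S2) with $m(z)=E_f[h'a]\,(E_fu')\,z\cdot Mz$. By (S3),
$$\mathcal D_d(h,W_d)=\tfrac g2\,E_f[h'a]\,(E_fu')\;d^{-1}\operatorname{tr}|C-I_d|+o(1).$$
Taking $h=h_m$ and using (S13) and (S14) gives (C1).

**Step 2: condition (C2).** Section S-3 now applies. Take $V=N^u$, which has bounded norm. It is also uniformly Lipschitz, because (S7) and $\widetilde C\le3I_d$ give
$$|N^u(x)-N^u(y)|^2\le Kd\,E\big(v\cdot([u](x)-[u](y))\big)^2\le K|x-y|^2.$$
By Lemmas S.7 and S.6(i),
$$\mathcal D_d(h,W_d)=E_f[h'a]\sum_{n\ge3,\ \mathrm{odd}}\chi_n^2\,|\rho|^n\,q_{n+1}+o(1).$$
By (S13) and (S14), the sum tends to zero. Its terms are non-negative, so (S9) gives $q_{n+1}\to0$ for some odd $n\ge3$. Lemma S.4 now gives (C2).

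### S-4.3 Markov limits: (C1) and (e) imply (b)

Suppose $U^d\Rightarrow\widetilde U$, where $\widetilde U$ is Markov. This process is continuous, stationary and reversible, with marginal $f$. The operators
$$S_t\psi(x)=E[\psi(\widetilde U_t)\mid\widetilde U_0=x]$$
therefore form a strongly continuous symmetric semigroup on $L^2(f)$.

By weak convergence and approximation in $L^2(f)$, whenever $n_d/d\to t$,
$$\langle[k],P^{n_d}[\psi]\rangle\to E_f[kS_t\psi]\qquad\text{for all }k,\psi\in L^2(f).$$
In particular,
$$\|P^{\lfloor dt\rfloor}[\psi]\|^2=\langle[\psi],P^{2\lfloor dt\rfloor}[\psi]\rangle\to E_f[\psi S_{2t}\psi]=E_f(S_t\psi)^2.$$
Expanding the square gives $\|P^{\lfloor dt\rfloor}[\psi]-[S_t\psi]\|\to0$. By (S4),
$$\|G_d[\psi]-[\tilde h]\|\to0,\qquad\text{where }\tilde h=\int_0^\infty e^{-\lambda t}S_t\psi\,dt.$$

Take $W_d=G_d[\psi]$, which satisfies $\|W_d\|_\lambda^2\le E_f\psi^2/\lambda$. For $h\in C_c^\infty$, Lemmas S.7 and S.6(ii) give $\mathcal D_d(h,W_d)\to0$. On the other hand,
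$$\mathcal D_d(h,W_d)=E_f[h\psi]-\langle[(\lambda-L)h],W_d\rangle\longrightarrow E_f\big[(G\psi-\tilde h)(\lambda-L)h\big].$$
By Lemma S.1, $\tilde h=G\psi$. Hence $e_d(\psi)\to0$, and (S5) gives (b). This completes the proof of Theorem 3.1. ∎

## S-5 Proofs of Corollary 3.2 and Theorem 4.1

*Proof of Corollary 3.2.* Since $\operatorname{tr}C=d$,
$$d^{-1}\operatorname{tr}(C-I_d)^2=dEQ^2-1.\tag{S16}$$
Condition (C1) follows by Cauchy–Schwarz. On $\Omega\cap\Omega'$ we have $|v\cdot v'-\theta\cdot\theta'|\le3\delta_d$ for large $d$. So, eventually,
$$dP(|v\cdot v'|>\eta)\le dP(|Q|>\eta/2)\le16\eta^{-4}dEQ^4\to0.$$
This is (S8), and (C2) follows. ∎

*Proof of Theorem 4.1.* (i) Let $k=\lfloor m_d/(2d)\rfloor$, which tends to infinity. Choose $w^1,\dots,w^k$ independently and uniformly from $\{-1,1\}^d$. We average the moments of $Q$ over this choice. Two independent moves fall into one of three cases.

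1. They use different vectors. Then $E(dQ)^2=d$ and $E(dQ)^4\le3d^2$.

2. They use the same vector and the same shift. This has probability $1/(kd)$, and $Q^2=1$.

3. They use the same vector $w$ with relative shift $t\ne0$. This has probability at most $1/k$, and $dQ=\pm\sum_jw_jw_{j+t}$, with indices modulo $d$.

In the third case each unordered pair $\{j,j+t\}$ occurs at most twice, so $E(dQ)^2\le2d$. These pairs form a multigraph of degree two, which splits into three matchings. Each matching contributes a sum of independent fair signs. Minkowski's inequality therefore gives $E(dQ)^4\le3^4\cdot3d^2=243d^2$.

For a fixed design, the quantity $(dEQ^2-1)+dEQ^4$ is a sum of two non-negative terms, by (S16). The three cases show that its average over designs is at most $3/k+243/d$. Choose a design for which it is no larger than this bound. Corollary 3.2 applies, and shift invariance allows $J=1$.

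(ii) The move types of probability less than $1/(2m_d)$ have total probability at most $1/2$. Hence
$$P(b^k=b^0\text{ for some }1\le k\le d)\ge\tfrac12\big(1-e^{-d/(2m_d)}\big).$$
The right side is bounded away from zero, so (C2) fails along every subsequence. Both claims now follow from Theorem 3.1, applied along subsequences. ∎
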